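# A Uniform Error Bound under Componentwise Kantorovich Conditions in 2-Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A system of $n$ operator equations is considered under Kantorovich's conditions with vector norms. The majorant is then a quadratic system, whose least solution $\mu$ gives the radii of enclosure. Suppose that each unknown ranges over a Hilbert space or, more generally, a 2-uniformly convex Banach space. It is shown that $Cn+j$ evaluations of the operator and its derivative determine the solution with componentwise error at most $2^{-2^j}\mu$. The constant $C$ depends only on the convexity constant of the spaces, and singular solutions are allowed. The majorant is assumed known, and only evaluations are counted.

In infinite-dimensional Hilbert spaces, every deterministic method needs at least $n+j-2$ evaluations in the worst case. Newton's method has no rate of convergence independent of the majorant, even in $\mathbb R^2$. In $\ell^1(\Gamma)\times\mathbb R$, with $\Gamma$ uncountable, no deterministic method has one.

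AMS Subject Classifications: 65J15, 65H10, 65Y20, 46B20

Key Words: Kantorovich's theorem, vector norms, a priori error estimates, Newton's method, optimal methods, uniform convexity

**SIGNIFICANCE AND EXPLANATION**

Kantorovich's conditions become weaker when each unknown of a coupled system is estimated separately. Newton's method may then be arbitrarily slow, and the classical a priori error bounds are lost. For Hilbert spaces and for $L^p$, $1<p\le2$, this paper shows that a number of evaluations proportional to the number of equations restores quadratic convergence, whatever the constants in the conditions are.

## 1. Introduction

Under the Kantorovich condition $2K\eta\le1$, the Newton iterates satisfy
$$\|x^*-x_k\|\le 2^{1-k}\eta. \tag{1.1}$$
Yamamoto [17] derived this bound of Ostrowski [14], together with those of Gragg–Tapia [7] and others, from the scalar majorant. His aim was to obtain sharp error bounds from weak assumptions. The merit of (1.1) is its uniformity: the work needed for a given relative accuracy is known before $K$ and $\eta$ are.

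The assumptions can be weakened much further by using vector norms, as in Kantorovich [9] and Schröder [15]. The majorant becomes a system of $n$ quadratic equations with nonnegative coefficients. Existence and uniqueness survive, but (1.1) does not. For the majorant system itself, Esparza, Kiefer and Luttenberger [5] gave examples in which Newton's method needs $2^{n-1}$ steps for each binary digit. These examples satisfy the scalar conditions in no norm. The general upper bounds of Stewart, Etessami and Yannakakis [16] for such systems are exponential in $n$ in the worst case and depend on the coefficients. Accelerations at singular roots, such as those in [4] and [10], are local, with constants that depend on the equation.

In this paper we give a uniform bound for all equations satisfying the componentwise conditions in 2-uniformly convex spaces. The operator need not be polynomial, monotone or twice differentiable. Work that requires no evaluation of the operator, including the solution of the majorant system, is not counted.

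The idea is as follows. Newton's method converges quadratically in a neighborhood of the solution whose radii are proportional to the distances from the solution to the boundary of the Kantorovich region. Where such a distance is small, the majorant is almost attained, and convexity of the norm determines the direction of the solution. Quadratic convexity is exactly what our argument needs to balance these two effects.

In §2 we state the conditions and prove several lemmas. In §3 we prove the error bound, and show that in Hilbert spaces it is optimal up to the constant multiplying $n$. In §4 we show that Newton's method has no such bound, and that some assumption on the spaces is necessary.

## 2. Preliminaries

Let $X=X_1\times\dots\times X_n$ be a product of nonzero real Banach spaces. Put
$$|x|=(\|x_1\|,\dots,\|x_n\|),\qquad \bar S(x,r)=\{y\in X:\ |y-x|\le r\}.$$
Inequalities, products, quotients, minima and positive parts of vectors in $\mathbb R^n$ are taken componentwise. A quotient with zero numerator is zero. A vector in $\mathbb R^n$ also acts on $X$ and on $\mathbb R^n$ as a diagonal operator.

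A *majorant* is a map
$$f(s)=a+As+\tfrac12B(s,s),\qquad B(s,t)_c=\sum_{i,l}b_{cil}s_it_l,$$
with $a\ge0$, $A\ge0$ and $b_{cil}=b_{cli}\ge0$, which has a nonnegative fixed point. Its least fixed point is $\mu=\lim f^k(0)$. We assume that all $\mu_i>0$, since components with $\mu_i=0$ can be deleted. We write $B(s)$ for the matrix of $t\mapsto B(s,t)$, and put
$$P=f'(\mu)=A+B(\mu),\qquad \Omega=\bar S(0,\mu).$$

Let $\mathcal K(f)$ be the class of maps $\Phi$ into $X$ which are Fréchet differentiable in a neighborhood of $\Omega$ and satisfy, for $x,y\in\Omega$ and $h\in X$,
$$|\Phi(0)|\le a,\quad |\Phi'(0)h|\le A|h|,\quad |(\Phi'(x)-\Phi'(y))h|\le B(|x-y|,|h|). \tag{2.1}$$
We consider the equation $x=\Phi(x)$. An equation $F=0$ takes this form with $\Phi(x)=x-F'(x_0)^{-1}F(x_0+x)$. If $n=1$, $a=\eta$, $A=0$ and $B=K$, these are the usual Kantorovich conditions, and $\mu$ is the radius $t^*$ of [17].

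Integration along segments gives, for $|x|\le s\le\mu$ and $|y|\le t\le\mu$,
$$|\Phi(x)|\le f(s),\qquad |\Phi'(x)h|\le f'(s)|h|, \tag{2.2}$$
$$|\Phi(y)-\Phi(x)-\Phi'(x)(y-x)|\le\tfrac12B(|y-x|,|y-x|), \tag{2.3}$$
$$|\Phi(y)-\Phi(x)|\le f'\big(\tfrac{s+t}2\big)|y-x|,\qquad f(t)-f(s)=f'\big(\tfrac{s+t}2\big)(t-s). \tag{2.4}$$

The first part of the following theorem is the majorant principle of [9]. We denote the spectral radius by $\operatorname{spr}$.

**Theorem 2.1.** *Let $\Phi\in\mathcal K(f)$.*

(i) *$\Phi$ has exactly one fixed point $x^*$ in $\Omega$.*

(ii) *For $0<\lambda<1$, let $\mu_\lambda$ and $x^*_\lambda$ correspond to $\lambda f$ and $\lambda\Phi$. Then $\operatorname{spr}(\lambda f'(\mu_\lambda))<1$ and $|x^*-x^*_\lambda|\le\mu-\mu_\lambda$. Moreover, $\mu_\lambda\uparrow\mu$ as $\lambda\uparrow1$.*

*Proof.* By (2.4) and induction, $|\Phi^{k+1}(0)-\Phi^k(0)|\le f^{k+1}(0)-f^k(0)$. In the same way, any fixed point $y\in\Omega$ satisfies $|y-\Phi^k(0)|\le\mu-f^k(0)$. This proves (i).

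A similar induction gives $|\Phi^k(0)-(\lambda\Phi)^k(0)|\le f^k(0)-(\lambda f)^k(0)$, which yields the estimate in (ii). The vectors $\mu_\lambda$ increase to a fixed point of $f$ not exceeding $\mu$, hence to $\mu$. Finally, $d=\mu-\mu_\lambda$ satisfies $d\ge(1-\lambda)\mu+\lambda f'(\mu_\lambda)d$, which bounds the spectral radius. Q.E.D.

**For the rest of this section we assume $\operatorname{spr}P<1$.** We shall often use two consequences. First, $(I+\nu-J)^{-1}\ge0$ whenever $0\le J\le P$ and $\nu\ge0$ is diagonal. Second, a self-map $\Psi$ of a nonempty closed set with $|\Psi(x)-\Psi(y)|\le P|x-y|$ has a unique fixed point, because it is a contraction in a weighted maximum norm.

For $0\le w\le\mu$, put
$$\phi(w)=\mu-f(\mu-w)=Pw-\tfrac12B(w,w)=f'(\mu-\tfrac12w)w .$$
This map is nondecreasing, and $\frac12B(w,w)\le\phi(w)\le\mu$. For $\rho\ge0$, let $E(\rho)$ be the unique solution in $[0,\mu]$ of
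$$w=\min(\mu,\ \rho+\phi(w)).$$
Then $E$ is nondecreasing and $\phi(E(\rho))\le E(\rho)$.

The following quantities depend on the unknown solution and are used only in the analysis:
$$p=|x^*|,\qquad g=\mu-p,\qquad r^*=f(p)-p\ge0,\qquad G=(I-f'(p))^{-1}.$$
We have $g=r^*+\phi(g)$, so that $g=E(r^*)$. We measure a vector $\rho\ge0$ by
$$[\rho]=\inf\{\alpha\ge0:\ G\rho\le\alpha g\}\in[0,\infty].$$
This quantity is monotone, subadditive and positively homogeneous. Since $G^{-1}=I-P+B(g)$, we have $G^{-1}g=r^*+\frac12B(g,g)$, and therefore
$$[r^*]\le1,\qquad [B(g,g)]\le2. \tag{2.5}$$

**Lemma 2.1.** *Let $\rho\ge0$ and $[\rho]<\infty$.*

(i) *If $0\le w\le\alpha g$, $z\ge0$ and $(I-P)w+z\le\rho$, then $[z]\le[\rho]+2\alpha$.*

(ii) *If $0\le w\le\mu$ and $w\le\rho+\phi(w)$, then $w\le(1+[\rho])g$ and $[B(w,w)]\le6[\rho]+4$.*

*Proof.* In (i) we have $G^{-1}w+z\le\rho+\alpha B(g,g)$. Apply $G$ and use (2.5).

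In (ii), put $d=(w-g)_+$. Then $g+d\le\mu$ and
$$w\le\rho+\phi(g+d)\le\rho+\phi(g)+f'(p)d\le\rho+g+f'(p)d .$$
Hence $d\le\rho+f'(p)d$, so $d\le G\rho$. The last assertion follows from (i) with $z=\frac12B(w,w)$. Q.E.D.

The next lemma is an a posteriori bound valid throughout $\Omega$.

**Lemma 2.2.** *If $x\in\Omega$ and $|\Phi(x)-x|\le\rho$, then $|x-x^*|\le3E(\rho)$.*

*Proof.* Put $w=E(\rho)$, $s=\mu-w$ and $J=f'(\mu-\frac12w)$. Then $s=(f(s)-\rho)_+$. The map $(s/f(s))\Phi$ sends $\bar S(0,s)$ into itself. Let $y$ be its fixed point, and put $d=|x-y|$.

If $s_i=0$, then $d_i\le\mu_i=w_i$. If $s_i>0$, then $|\Phi(y)-y|_i\le\rho_i$, and (2.4) gives
$$d_i\le2\rho_i+(Jd)_i,\qquad\text{while}\qquad w_i=\rho_i+(Jw)_i .$$
Thus $(d-2w)_+\le J(d-2w)_+$, which implies $d\le2w$. The same argument with $x^*$ in place of $x$ gives $|x^*-y|\le w$. Q.E.D.

**Lemma 2.3.** *Let $\nu\ge0$ and $z\in X$, and let $y\in\Omega$ solve $y+\nu(y-z)=\Phi(y)$. Let $x^+$ result from one Newton step for this equation, starting at $x$.*

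(i) *If $|x|\le s\le\mu$, then $(I+\nu-f'(s))|x^+-y|\le\frac12B(|x-y|,|x-y|)$.*

(ii) *Suppose that $d\ge0$, $|y|\le\mu-d$ and $\phi(d)\le(1+\nu)d$. If $|x-y|\le\alpha d$ with $\alpha\le\frac14$, then $x\in\Omega$ and $|x^+-y|\le2\alpha^2d$.*

*Proof.* The step is defined, by (2.2). Assertion (i) follows from (2.3) and
$$(1+\nu)(x^+-y)=\Phi'(x)(x^+-y)+\{\Phi(x)+\Phi'(x)(y-x)-\Phi(y)\}.$$
For (ii), take $s=\mu-\frac34d$ and note that
$$(I+\nu-f'(s))d=(1+\nu)d-\phi(d)+\tfrac14B(d,d)\ge\tfrac14B(d,d).\qquad\text{Q.E.D.}$$

Fix a vector $v$ with positive components and $Pv\le v$, for example $(I-P)^{-1}(1,\dots,1)^T$. Such vectors are called cone vectors in [5]. For $\sigma\ge0$, put
$$e_\sigma=\min(\mu,\sigma v),\qquad s_\sigma=\mu-e_\sigma,\qquad r_\sigma=f(s_\sigma)-s_\sigma=e_\sigma-\phi(e_\sigma).$$
Since $\phi(e_\sigma)\le\min(\mu,\sigma Pv)$, we have $r_\sigma\ge0$. We say that $x$ has *level $\sigma$ and defect $\rho\ge0$* if
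$$|x|\le s_\sigma,\qquad |\Phi(x)-x|\le r_\sigma+\rho .$$
The origin has level $\max_i\mu_i/v_i$ and defect $0$. At level $0$, the defect bounds the whole residual. We shall descend to level $0$ while controlling $[\rho]$.

Let $x$ have level $\sigma$ and defect $\rho$. Obtain $R$ from $\Phi(x)-x$ by shortening each component radially, where necessary, to the length $(r_\sigma)_i$. Put
$$\tilde\Phi(y)=\Phi(y)-(\Phi(x)-x-R).$$
Then $|\tilde\Phi-\Phi|\le\rho$ and $\tilde\Phi(x)-x=R$.

For $0\le\tau\le\sigma$, put $\Delta=s_\tau-s_\sigma$. Every $y\in\bar S(x,\Delta)$ satisfies $|y|\le s_\tau$ and, by (2.4),
$$|\tilde\Phi(y)-x|\le r_\sigma+f(s_\tau)-f(s_\sigma)=\Delta+r_\tau. \tag{2.6}$$
Hence the equation
$$y=x+\theta(\tilde\Phi(y)-x),\qquad \theta=\Delta/(\Delta+r_\tau), \tag{2.7}$$
has a solution in $\bar S(x,\Delta)$. By (2.6), this solution has level $\tau$ and defect $\rho$. Taking $\tau=0$ and applying Lemma 2.2 to $y$, we obtain
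$$|x-x^*|\le e_\sigma+3E(\rho). \tag{2.8}$$

The following step is a variant of the halving property of Newton's method in [5].

**Lemma 2.4 (short step).** *From a point of level $\sigma$ and defect $\rho$, one evaluation of $(\Phi,\Phi')$ yields a point of level $\sigma/2$ and defect $\rho$.*

*Proof.* Let $\tau=\sigma/2$, so that $\Delta\le e_\tau$ and $\Delta\le s_\tau$. If $(e_\tau)_c=\tau v_c$, then $(r_\tau)_c\ge\frac12B(e_\tau,e_\tau)_c$ because $Pv\le v$. Otherwise $(s_\tau)_c=0$, and $(r_\tau)_c\ge\frac12B(s_\tau,s_\tau)_c$. Thus $r_\tau\ge\frac12B(\Delta,\Delta)$, and
$$t:=r_\sigma+f'(s_\sigma)\Delta=\Delta+r_\tau-\tfrac12B(\Delta,\Delta)\ge\Delta .$$

Solve the linear equation $h=(\Delta/t)(R+\Phi'(x)h)$. Its right side maps $\bar S(0,\Delta)$ into itself. Hence $|h|\le\Delta$ and $|R+\Phi'(x)h-h|\le t-\Delta$. By (2.3), the point $x^+=x+h$ satisfies $|\tilde\Phi(x^+)-x^+|\le r_\tau$. Q.E.D.

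A Banach space is *2-uniformly convex with constant $\gamma\in(0,1]$* if, for all $y,z$ and $0\le\alpha\le1$,
$$\|\alpha y+(1-\alpha)z\|^2\le\alpha\|y\|^2+(1-\alpha)\|z\|^2-\gamma\alpha(1-\alpha)\|y-z\|^2. \tag{2.9}$$
It suffices to check $\alpha=\frac12$, since a continuous midpoint convex function on a line is convex. Hilbert spaces have $\gamma=1$, and $L^p$ has $\gamma=p-1$ for $1<p\le2$ [2]. In Lemmas 2.5 and 2.7 we assume (2.9) for every $X_i$.

Write $x^*=p\xi$, where each $\xi_i$ is a unit vector. Given $\rho\ge0$ with $[\rho]<\infty$, put
$$M=1+[\rho],\qquad \bar w=E(\rho+r^*).$$
By (2.5) and Lemma 2.1,
$$[\rho+r^*]\le M,\qquad \max(g,E(\rho))\le\bar w\le2Mg,\qquad [B(\bar w,\bar w)]\le10M. \tag{2.10}$$

**Lemma 2.5.** *If $x$ has level $\sigma$ and defect $\rho$, then there is a vector $q\ge0$ such that*
$$\gamma|x-s_\sigma\xi|^2\le2e_\sigma q+16\bar w^2,\qquad [B(e_\sigma,q)]\le34M .$$

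*Proof.* Write $s=s_\sigma$, and put $q=|x^*-x|-(p-s)$. The triangle inequality gives $q\ge0$. From (2.8) and (2.10),
$$q\le g+3E(\rho)\le4\bar w\le8Mg.$$

Let $J=f'(\frac{s+p}2)=P-\frac12B(e_\sigma+g)$. By (2.4),
$$|x^*-x|\le J|x^*-x|+r_\sigma+\rho,\qquad p-s=J(p-s)+r_\sigma-r^* .$$
Subtracting, we get $(I-P)q+\frac12B(e_\sigma,q)\le\rho+r^*$. Lemma 2.1(i) now gives the second assertion.

For the first assertion, fix a component and omit its index. The case $s=0$ is trivial. If $s\ge p$, then $\|x-s\xi\|\le\|x-x^*\|+s-p=q$. If $0<s<p$, put $\alpha=s/p$ and apply (2.9) to $x/\alpha$ and $(x^*-x)/(1-\alpha)$. This gives
$$p^2\le\frac{s^2}{\alpha}+\frac{(p-s+q)^2}{1-\alpha}-\gamma\frac{\|x-s\xi\|^2}{\alpha(1-\alpha)} .$$
Since $s^2/\alpha+(p-s)^2/(1-\alpha)=p^2$, it follows that $\gamma\|x-s\xi\|^2\le2(p-s)q+q^2$. Finally, $p-s\le e_\sigma$ and $q\le4\bar w$. Q.E.D.

For $\sigma>0$, put $u=\sigma v$ and $U=\{i:\mu_i\ge9u_i\}$. The subscript $U$ on a vector means that its components outside $U$ are set to zero. For $d\ge0$, define
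$$Q(d)=B\big(u_U,(d^2/u)_U\big).$$
The symmetry of $B$ and the inequality of arithmetic and geometric means give
$$B(d_U,d_U)\le Q(d),\qquad Q(d+d')\le2Q(d)+2Q(d'). \tag{2.11}$$

**Lemma 2.6.** *We have $[Q(\min(\bar w,u))]\le68M$.*

*Proof.* The function $\psi(t)=t-1+\exp(-t)$ is convex, nondecreasing and 1-Lipschitz on $[0,\infty)$, and $\psi(0)=0$. Put $z=\bar w/u$ and $\omega=1-\exp(-z/2)$. Then
$$\psi\big(\tfrac{z_i+z_l}2\big)=\tfrac12\psi(z_i)+\tfrac12\psi(z_l)-\tfrac12(\omega_i-\omega_l)^2. \tag{2.12}$$

Fix $c$. Put $\pi_{il}=b_{cil}u_iu_l/u_c$ for $i,l\in U$, and $\pi_{il}=0$ otherwise. Put $\pi_i=P_{ci}u_i/u_c-\sum_l\pi_{il}$. These numbers are nonnegative, since $P\ge B(\mu)\ge B(u_U)$. Their total is $(Pu)_c/u_c\le1$, and
$$\frac{(P\bar w)_c}{u_c}=\sum_i\pi_iz_i+\sum_{i,l}\pi_{il}\frac{z_i+z_l}2 .$$

Let $w=u\psi(z)$ and $d=u\omega$. We have $\bar w\le\rho+r^*+P\bar w$. Hence Jensen's inequality and (2.12) give
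$$w_c\le(\rho+r^*)_c+(Pw)_c-\tfrac12\sum_{i,l\in U}b_{cil}u_iu_l(\omega_i-\omega_l)^2 .$$
In vector form,
$$(I-P)w+Q(d)\le\rho+r^*+B(d_U,d_U).$$
Here $0\le w\le\bar w\le2Mg$ and $\frac13\min(\bar w,u)\le d\le\frac12\bar w$. Lemma 2.1(i) and (2.10) yield $[Q(d)]\le M+\frac52M+4M$. Multiplication by $9$ proves the lemma. Q.E.D.

The next lemma is the main step. Its bound does not depend on how much smaller $\tau$ is than $\sigma$.

**Lemma 2.7 (long step).** *Let $0\le\tau<\sigma$, and suppose that no ratio $\mu_i/v_i$ lies in $(\tau,9\sigma)$. From a point $x$ of level $\sigma$ and defect $\rho$, two evaluations of $(\Phi,\Phi')$ yield a point $x^+$ of level $\tau$ and defect $\rho^+$, where*
$$1+[\rho^+]\le2^{23}\gamma^{-1}(1+[\rho]).$$

*Proof.* Outside $U$ we have $s_\sigma=s_\tau=\Delta=0$. On $U$ we have
$$e_\sigma=u,\qquad e_\tau=(\tau/\sigma)u,\qquad \Delta\le u,\qquad s_\tau/s_\sigma\le\tfrac98.$$
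The two evaluations are made at $x$ and at
$$\hat x=(s_\tau/s_\sigma)\,x\in\bar S(x,\Delta).$$

*(a) The accuracy of $\hat x$.* Let $y$ solve (2.7), and put $\delta=|y-\hat x|$. Then $\delta$ vanishes outside $U$, $\delta\le2u$, and
$$\delta\le\tfrac98|x-s_\sigma\xi|+|y-s_\tau\xi| .$$
Apply Lemma 2.5 to $x$ and to $y$, obtaining $q$ and $q'$. Since $1+(9/8)^2<\frac52$, we get
$$\gamma\delta^2\le5(e_\sigma q+e_\tau q')+80\min(\bar w,u)^2.$$
Here we used $\delta\le2u$ in the components where $\bar w>u$. Therefore
$$\gamma Q(\delta)\le5B(e_\sigma,q)+5B(e_\tau,q')+80\,Q(\min(\bar w,u)),$$
and Lemmas 2.5 and 2.6 give
$$[Q(\delta)]\le5780M/\gamma. \tag{2.13}$$

*(b) A model of the operator.* Put $\zeta(h)=h/(1+|h|/u)$. Clearly $|h-\zeta(h)|\le|h|^2/u$. We claim that
$$|\zeta(h)-\zeta(h')|\le d-\frac{d^2}{2(u+\max(|h|,|h'|))},\qquad d=|h-h'|. \tag{2.14}$$
It suffices to consider one component, with $u=1$ and $\alpha=\|h\|\ge\alpha'=\|h'\|$. Put $t=\alpha-\alpha'$. The identity
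$$\zeta(h)-\zeta(h')=\frac{h-h'}{1+\alpha}-\frac{t\,h'}{(1+\alpha)(1+\alpha')}$$
bounds the left side of (2.14) by $d-(d\alpha-t\alpha')/(1+\alpha)$. Since $0\le d-t\le2\alpha'$,
$$d\alpha-t\alpha'=dt+\alpha'(d-t)\ge dt+\tfrac12(d-t)^2\ge\tfrac12d^2.$$
This proves (2.14).

Put $\beta_{ci}=9B(u_U)_{ci}/P_{ci}$. By the definition of $U$, we have $0\le\beta_{ci}\le1$. Define $\Psi:X\to X$ by
$$\Psi_c(\hat x+h)=\tilde\Phi_c(\hat x)+\Phi_c'(\hat x)h^{(c)},\qquad h^{(c)}_i=(1-\beta_{ci})h_i+\beta_{ci}\zeta(h)_i .$$
This map is known from the two evaluations. By (2.14), it satisfies $|\Psi(z)-\Psi(z')|\le P|z-z'|$ on all of $X$. For $z,z'\in\bar S(x,\Delta)$, moreover,
$$|\Psi(z)-\Psi(z')|\le P|z-z'|-\tfrac32Q(|z-z'|), \tag{2.15}$$
$$|\Psi(z)-\tilde\Phi(z)|\le\tfrac{19}2Q(|z-\hat x|), \tag{2.16}$$
$$|\Psi(z)-x|\le\Delta+r_\tau+\tfrac12Q(|z-\hat x|). \tag{2.17}$$

Indeed, $h=z-\hat x$ vanishes outside $U$ and satisfies $|h|\le2u$, and the same holds for $z'-\hat x$. Thus (2.14) gives (2.15). Next, $\|\Phi'_c(\hat x)(h-h^{(c)})\|\le9Q(|h|)_c$, and (2.16) follows from (2.3) and (2.11). Finally, each $h^{(c)}_i$ lies on the segment from $0$ to $h_i$. Hence $\hat x+h^{(c)}\in\bar S(x,\Delta)$, and (2.17) follows by applying (2.3) and (2.6) at this point.

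*(c) The new point.* Let $x^+$ be a solution, selected by a fixed rule, of
$$x^+=x+\theta^+(\Psi(x^+)-x),\qquad \theta^+=\frac{\Delta}{\max(\Delta+r_\tau,\ |\Psi(x^+)-x|)}. \tag{2.18}$$
A solution exists. For each $\theta^+\in[0,1]^n$, the first equation has a unique solution, which depends continuously on $\theta^+$. The second equation then defines a continuous self-map of $[0,1]^n$, and Brouwer's theorem applies. Every solution lies in $\bar S(x,\Delta)$.

Put $D=|x^+-y|$ and $Z=Q(|x^+-\hat x|)$, so that $Z\le2Q(D)+2Q(\delta)$. Subtracting (2.7) from (2.18), we have
$$x^+-y=\theta\big(\Psi(x^+)-\tilde\Phi(y)\big)-(\theta-\theta^+)\big(\Psi(x^+)-x\big).$$
The vector norm of the last term is $(\theta|\Psi(x^+)-x|-\Delta)_+$. By (2.17), this is at most $\frac12Z$. Using (2.15) and (2.16) for the first term, we obtain
$$(I-P)D+\tfrac12Q(D)\le\tfrac{21}2Q(\delta).$$
Since $D\le2u_U\le\mu$ and $Q(D)\ge B(D,D)$, we may apply Lemma 2.1(ii) and then Lemma 2.1(i). The result is
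$$[Q(D)]\le63[Q(\delta)]+4 .$$

From (2.17) and (2.18), $|\Psi(x^+)-x^+|\le r_\tau+\frac12Z$. Together with (2.16), this shows that $x^+$ has level $\tau$ and defect $\rho^+=\rho+10Z$. By (2.13),
$$1+[\rho^+]\le M+1280[Q(\delta)]+80\le2^{23}M/\gamma.\qquad\text{Q.E.D.}$$

It remains to convert a small residual into a starting point for Newton's method.

**Lemma 2.8.** *Let $x\in\Omega$ and $\rho=|\Phi(x)-x|$, and suppose that a number $M_0\ge1+[\rho]$ is known. Then $2+70\lceil17+\log_2M_0\rceil$ evaluations yield a point $x'$ with $|x'-x^*|\le\frac14g$.*

*Proof.* Evaluate at $x$ and put $w=E(\rho)$. Shorten the components of $x$ radially, where necessary, to obtain $z$ with $|z|\le\mu-w$ and $|z-x|\le w$. Lemma 2.2 gives $|z-x^*|\le4w$. Put $\nu=B(w,w)/w$, which is defined because $B(w,w)\le2\phi(w)\le2w$.

For $\kappa>0$, consider the equations
$$(1+\kappa\nu)y=\Phi(y)+\kappa\nu z,\qquad (1+\kappa\nu)d=\phi(d)+\kappa\nu w. \tag{2.19}$$
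Divide by $1+\kappa\nu$ and regard them as fixed point equations. The second map preserves $[0,w]$; call its fixed point $w_\kappa$. The first map preserves both $\Omega$ and $\bar S(0,\mu-w_\kappa)$. Its unique fixed point $y_\kappa\in\Omega$ therefore satisfies $|y_\kappa|\le\mu-w_\kappa$. Thus Lemma 2.3(ii) applies with $d=w_\kappa$.

Put $L_\kappa=I+\kappa\nu-f'(\mu-\frac12w_\kappa)$. Then $L_\kappa^{-1}\ge0$ and
$$L_\kappa w_\kappa=\kappa\nu w=\kappa B(w,w). \tag{2.20}$$
By (2.4), $L_\kappa|y_\kappa-x^*|\le\kappa\nu|z-x^*|$. Hence $|y_\kappa-x^*|\le4w_\kappa$ and $|y_\kappa-z|\le8w$.

Start with $\kappa=256$, and make one Newton step from $z$ for the first equation of (2.19). By Lemma 2.3(i), the result $x'$ satisfies $L_\kappa|x'-y_\kappa|\le32B(w,w)$. Therefore
$$|x'-y_\kappa|\le\tfrac18w_\kappa. \tag{2.21}$$

Suppose that (2.21) holds for some $\kappa$, and let $\kappa'=0.99\kappa$. The second map for $\kappa'$ preserves $[0,w_\kappa]$, so $w_{\kappa'}\le w_\kappa$. Consequently $L_{\kappa'}\le L_\kappa$ entrywise, and (2.20) gives $w_{\kappa'}\ge0.99w_\kappa$. Subtracting the equations for $y_\kappa$ and $y_{\kappa'}$, we also get
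$$L_\kappa|y_\kappa-y_{\kappa'}|\le(\kappa-\kappa')\nu|y_{\kappa'}-z|\le0.08\,\kappa\nu w .$$
Hence $|x'-y_{\kappa'}|\le0.205w_\kappa\le\frac14w_{\kappa'}$. By Lemma 2.3(ii), one Newton step restores (2.21) for $\kappa'$.

Seventy such steps reduce $\kappa$ by a factor of more than two. After the stated number of evaluations, $\kappa\le1/(512M_0)$. Lemma 2.1(ii) gives $[B(w,w)]\le6M_0$, so now $\kappa[B(w,w)]\le\frac1{50}$. Since $w_\kappa\le\kappa B(w,w)+\phi(w_\kappa)$, the same lemma gives $w_\kappa\le1.02g$.

Finally, put
$$d=G\big(4\kappa B(w,w)+\tfrac1{200}B(g,g)\big)\le\tfrac1{10}g .$$
The first map of (2.19) preserves $\bar S(x^*,d)\subset\Omega$, because
$$f'(p)d+\tfrac12B(d,d)+4\kappa\nu w\le d .$$
Thus $|y_\kappa-x^*|\le\frac1{10}g$. With (2.21), we obtain $|x'-x^*|\le(0.1+1.02/8)g\le\frac14g$. Q.E.D.

## 3. Results

By a *method with $N$ evaluations* we mean a deterministic rule which knows $f$ and chooses at most $N$ points of $\Omega$ one after another. At each point $x$ it receives the vector $\Phi(x)$ and the operator $\Phi'(x)$. It then returns a point of $X$. All other computations are exact and are not counted.

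**Theorem 3.1.** *Let $X_1,\dots,X_n$ be 2-uniformly convex with constant $\gamma$, and put $C_\gamma=3000+70\log_2(1/\gamma)$. Let $f$ be any majorant, and let $j\ge0$ be an integer.*

(i) *There is a method with at most $C_\gamma n+j$ evaluations which, for every $\Phi\in\mathcal K(f)$, returns a point $x$ with*
$$|x-x^*|\le2^{-2^j}\mu. \tag{3.1}$$

(ii) *If $\operatorname{spr}f'(\mu)<1$, then at most $C_\gamma n$ evaluations yield a point $x^{(0)}$ from which the ordinary Newton iterates satisfy*
$$|x^{(k)}-x^*|\le\tfrac12\,2^{-2^k}(\mu-|x^*|),\qquad k\ge0. \tag{3.2}$$

(iii) *Suppose that $v$ has positive components and $f'(\mu)v\le v$. If the ratios $\mu_i/v_i$ lie in $m$ of the intervals $(2^{l-1},2^l]$, $l\in\mathbb Z$, then $n$ may be replaced by $m$ in* (i) *and* (ii).

*Proof.* First let $\operatorname{spr}P<1$. A vector $v$ as in (iii) then exists, and always $m\le n$. Start from the origin, which has level $\max_i\mu_i/v_i$ and defect $0$. At a level $\sigma>0$, proceed as follows.

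- If some ratio $\mu_i/v_i$ lies in $(\sigma/2,9\sigma)$, make a short step to level $\sigma/2$.
- Otherwise, make a long step to the largest ratio not exceeding $\sigma/2$, or to level $0$ if there is no such ratio.

Each step at least halves the level. Ratios in $(2^{l-1},2^l]$ can cause a short step only when $2^{l-1}/9<\sigma<2^{l+1}$, hence at most six times. The initial level and the positive levels reached by long steps are ratios lying in distinct dyadic intervals. There are therefore at most $6m$ short steps and at most $m$ long steps.

By Lemmas 2.4 and 2.7, at most $8m$ evaluations lead to a point of level $0$ whose defect satisfies
$$1+[\rho]\le M_0:=(2^{23}/\gamma)^m .$$
Lemma 2.8 then gives $x^{(0)}$ with $|x^{(0)}-x^*|\le\frac14g$. The total number of evaluations is at most
$$8m+2+70\{18+m(23+\log_2(1/\gamma))\}\le C_\gamma m .$$
Lemma 2.3(ii), with $\nu=0$ and $d=g$, gives (3.2). This proves all the assertions when $\operatorname{spr}P<1$.

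In the general case, choose $\lambda<1$ such that $\mu-\mu_\lambda\le\frac12\,2^{-2^j}\mu$. This choice depends only on $f$ and $j$. Apply the preceding method to $\lambda\Phi$ and $\lambda f$, and make $j$ Newton steps. The bound on the number of evaluations does not depend on $\lambda$. Theorem 2.1(ii) and (3.2) give (3.1).

If $v$ is given as in (iii), then $\lambda f'(\mu_\lambda)v\le v$. For $\lambda$ close enough to $1$, the ratios $(\mu_\lambda)_i/v_i$ lie in the same $m$ intervals. Q.E.D.

**Remark 3.1.** Apart from computations with the majorant, every step solves one linear equation, except for the long steps, of which there are at most $n$. The model equation (2.18) becomes linear once the $2n$ scalars $\theta^+$ and $|x^+-\hat x|$ are fixed. We claim no bound on the arithmetic work of finding these scalars or of computing $\mu$ and $E$. The numerical constants have not been optimized.

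**Remark 3.2.** The model $\Psi$ plays a part similar to that of the regularized Newton model of Nesterov and Polyak [13]. Lemma 2.1(i) is a discrete estimate for an absorption term, in the spirit of Brezis and Strauss [3]. Lemma 2.8 follows the pattern of short-step path following [12].

The next theorem shows that both terms in Theorem 3.1(i) are needed. Its proof uses the resisting oracle argument of Nemirovski and Yudin [11]. For related constructions with derivative information, see [1] and [8].

**Theorem 3.2.** *Let $X_1,\dots,X_n$ be infinite-dimensional Hilbert spaces. There is a majorant $f$ with the following property. For every method with $N$ evaluations, there are $\Phi\in\mathcal K(f)$ and an index $i$ such that the returned point satisfies*
$$\|x_i-x_i^*\|\ge2^{-2^{N-n+2}}\mu_i .$$

*Proof.* With the convention $s_0=1$, put
$$f_i(s)=s_{i-1}^2\quad(i<n),\qquad f_n(s)=\tfrac14s_{n-1}^2+s_n^2 .$$
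Then $\mu=(1,\dots,1,\frac12)$. Regard $X$ as the Hilbert sum of the $X_i$. For an orthonormal sequence $\eta_k\in X_{\min(k,n)}$, put
$$\Phi(x)=c_1\eta_1+\sum_{k\ge2}c_k\langle x,\eta_{k-1}\rangle^2\eta_k,$$
where $c_n=\frac14$ and $c_k=1$ for $k\ne n$. The Cauchy–Schwarz inequality shows that $\Phi\in\mathcal K(f)$. The coefficient of $\eta_k$ in $x^*$ is $1$ for $k<n$, and $4^{-2^{k-n}}$ for $k\ge n$.

We may suppose that the method makes exactly $N$ evaluations, and we treat its output as an $(N+1)$-st point. When the $k$-th point has been named, choose $\eta_k$ orthogonal to the first $k$ points and to $\eta_1,\dots,\eta_{k-1}$. Choose the vectors with $k>N+1$ orthogonal to all the points.

The values of $\Phi$ and $\Phi'$ at the $k$-th point then involve only $\eta_1,\dots,\eta_k$, so the construction is consistent. The output is orthogonal to $\eta_{N+1}$, whose coefficient in $x^*$ is at least $2^{-2^{N-n+2}}$. Q.E.D.

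**Corollary 3.2.1.** *Let the $X_i$ be infinite-dimensional Hilbert spaces, and let $0<\varepsilon\le\frac12$. Let $N(n,\varepsilon)$ be the least $N$ such that, for every majorant $f$, some method with $N$ evaluations guarantees $|x-x^*|\le\varepsilon\mu$ on $\mathcal K(f)$. Then*
$$n-2\ \le\ N(n,\varepsilon)-\log_2\log_2\frac1\varepsilon\ \le\ 3000n+1 .$$

*Proof.* Use Theorem 3.2, and Theorem 3.1 with $j=\lceil\log_2\log_2(1/\varepsilon)\rceil$. Q.E.D.

## 4. Observation

When $n=1$, the bound (1.1) holds for Newton's method in every Banach space. We show that when $n=2$, both the method and the space matter, even if any uniform rate, however slow, would be accepted. For $0<\delta<1$, consider the majorant
$$f_\delta(s)=\big(\tfrac12+\tfrac12s_1^2,\ \ \delta+(1-\delta)s_1s_2\big),\qquad \mu=(1,1).$$

First take $X=\mathbb R^2$ and $\Phi=f_\delta$. By induction, the Newton iterates from $0$ are well defined and nondecreasing, and they satisfy $x^{(k)}\le f_\delta(x^{(k)})$ and $x_1^{(k)}=1-2^{-k}$. Hence $x_2^{(k)}\le\delta+x_1^{(k)}x_2^{(k)}$, that is,
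$$x_2^*-x_2^{(k)}\ge1-2^k\delta .$$
For each $k$, this tends to $1$ as $\delta\to0$. Thus Newton's method has no rate of convergence that is uniform in the majorant.

Without an assumption on the spaces, the same is true of every deterministic method.

**Theorem 4.1.** *Let $\Gamma$ be uncountable, and let $X=\ell^1(\Gamma)\times\mathbb R$. For every method with $N\ge1$ evaluations, there is $\Phi\in\mathcal K(f_\delta)$ for which the error in the second component is at least $\frac12(1-2^N\delta)$.*

*Proof.* Write the points of $X$ as $(y,t)$. Let $\mathbf e_\alpha$ denote the unit vectors of $\ell^1(\Gamma)$, and let $1_V\,y$ be the restriction of $y$ to $V\subset\Gamma$, extended by zero. Given sets $\Gamma=\Gamma_0\supset\Gamma_1\supset\cdots$ and elements $\alpha_k\in\Gamma_{k-1}\setminus\Gamma_k$, put
$$\Phi_1(y,t)=\tfrac12\mathbf e_{\alpha_1}+\sum_{k\ge1}\big\{\tfrac12y(\alpha_k)^2\mathbf e_{\alpha_{k+1}}+y(\alpha_k)1_{\Gamma_k}y\big\}, \tag{4.1}$$
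$$\Phi_2(y,t)=\delta+(1-\delta)\,t\sum_{\alpha\in\Gamma}y(\alpha).$$
The second derivative of $\Phi_1$ sends each pair of vectors $\mathbf e_\alpha$ to another such vector or to zero. It therefore has norm at most $1$, and $\Phi\in\mathcal K(f_\delta)$. The same holds for the map $\Phi^-$ obtained by keeping only the terms $k<N$ in (4.1).

We again suppose that exactly $N$ evaluations are made. When the method names its $k$-th point $(y,t)$, choose $\alpha_k\in\Gamma_{k-1}$ outside the support of $y$. Obtain $\Gamma_k$ from $\Gamma_{k-1}$ by removing $\alpha_k$ and this support. This is possible because supports are countable. After $N$ evaluations, continue the two sequences arbitrarily.

At the $k$-th point, all terms of (4.1) with index at least $k$ vanish, together with their derivatives. The construction is therefore consistent, and $\Phi$ and $\Phi^-$ give the same $N$ answers.

Substitution shows that the fixed point of $\Phi$ in $\Omega$ has $y=\sum_{k\ge1}2^{-k}\mathbf e_{\alpha_k}$ and $t=1$. The fixed point of $\Phi^-$ has $y=\sum_{k\le N}2^{-k}\mathbf e_{\alpha_k}$ and $t\le2^N\delta$. The method returns the same point for both maps, which proves the assertion. Q.E.D.

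The multiplication underlying (4.1) imitates the recursion for Strahler numbers, whose relation to Newton's method is described in [6].

Finally, Theorem 3.1 covers $L^p$ for $1<p\le2$, and Theorem 4.1 shows that it does not extend to all $L^1$ spaces. We do not know whether a bound independent of the majorant exists for $2<p<\infty$.
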